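\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Ha}{H_\alpha}
\newcommand{\Aa}{\mathcal A_\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title[Data compression by truncation and cubature]{The Optimal Order of Data Compression by Truncated Expansions and Cubature Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dick and Feischl, and later Gnewuch, Harsha and Wnuk, compress the mean squared error of a large data set to $L$ weighted points. They truncate an orthonormal expansion (Walsh or Fourier) and then apply a cubature rule (a digital net or a rank-1 lattice). We determine what this recipe can achieve, in the worst case over all data sets, when the expansion and the rule are arbitrary but independent of the data. Fix a dimension $d\ge2$ and a smoothness $\alpha>1$. Over all orthonormal systems in $L_2([0,1]^d)$ and all rules with nonnegative weights, the smallest error in the Korobov space has the exact order $L^{-\alpha/2}(\log L)^{(d-2)/2}$. In the Wiener algebra it is $L^{-\alpha/2-1/4}$ up to logarithmic factors. For Fourier series truncated to a hyperbolic cross, the best exponents over all rules are $\alpha(2\alpha-1)/(4\alpha-1)$ and $\alpha(2\alpha+1)/(4\alpha+1)$, respectively.
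\end{abstract}

\maketitle

\section{Introduction}

Consider data points $x_1,\dots,x_N\in[0,1]^d$ with responses $y_1,\dots,y_N\in\R$. Fitting a model $f_\theta$ by least squares requires many evaluations of the loss
\[
e(f_\theta)=\frac1N\sum_{n=1}^N\bigl(f_\theta(x_n)-y_n\bigr)^2 .
\]
The part that depends on $\theta$ consists of two sums of the form $N^{-1}\sum_n c_ng(x_n)$, one with $g=f_\theta^2$, $c_n=1$ and one with $g=f_\theta$, $c_n=y_n$. Data compression replaces each of them by a sum $\sum_{\ell=1}^LW_\ell\, g(z_\ell)$ with $L\ll N$ fixed nodes and precomputed weights.

Dick and Feischl \cite{DF} obtained such weights in two steps. Truncating the Walsh series of $g$ turns the sum over the data into an integral, and a digital net then discretizes this integral. Gnewuch, Harsha and Wnuk \cite{GHW} used Fourier series and rank-1 lattices instead. For smoothness $\alpha>1$ they proved error bounds $O(L^{-r+\varepsilon})$, uniformly in the data, with $r=\frac\alpha2-\frac12+\frac1{8\alpha}$ in the Korobov space $\Ha$ and $r=\frac\alpha2-\frac14$ in the Wiener algebra $\Aa$. They suggest carrying the approach over to other point sets, and to other expansions and integration rules, see \cite[Section~1 and Remark~2.2]{GHW}.

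There seems to be much to gain. Every linear recovery method $g\approx\sum_\ell g(z_\ell)u_\ell$ yields weights $W_\ell=N^{-1}\sum_nc_nu_\ell(x_n)$, and sparse grid interpolation gives the exponents $\alpha-\frac12$ in $\Ha$ and $\alpha$ in $\Aa$, see \cite{Tem,KLT}. Moreover, lattices are known to lose half of the rate in approximation problems \cite{BKUV}. One may therefore expect that a better point set or a better basis nearly doubles the rate.

We show that this is impossible, because the loss is caused by the recipe itself. Let $d\ge2$ and $\alpha>1$. Let $E_L(F)$ be the smallest worst-case error on the unit ball of $F$ that can be obtained from a finite orthonormal system in $L_2([0,1]^d)$ and a cubature rule with $L$ nodes and nonnegative weights, both independent of the data. Our main result is
\begin{equation}\label{eq:main}
E_L(\Ha)\asymp L^{-\alpha/2}(\log L)^{(d-2)/2}.
\end{equation}
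We also prove the following.
\begin{itemize}
\item $E_L(\Aa)$ equals $L^{-\alpha/2-1/4}$ up to logarithmic factors.
\item Neither exponent improves if one admits signed cubature weights whose absolute sum is $L^{o(1)}$, or orthogonality with respect to a fixed density that is bounded away from zero.
\item For Fourier series truncated to a hyperbolic cross, as in \cite{GHW}, the best exponents over all cubature rules are $\frac{\alpha(2\alpha-1)}{4\alpha-1}$ in $\Ha$ and $\frac{\alpha(2\alpha+1)}{4\alpha+1}$ in $\Aa$.
\end{itemize}

Let us relate this to earlier work. The compression error is the uniform error of an operator which, for polynomial spaces, is Sloan's hyperinterpolation \cite{Slo}. The best earlier upper bounds known to us use lattices and hyperbolic crosses. They have the exponent $\frac{\alpha(2\alpha-1)}{4\alpha-1}$ in $\Ha$, due to Kuo, Wasilkowski and Wo\'zniakowski \cite{KWW}, and $\frac\alpha2$ in $\Aa$, see \cite{KPV}. The closest lower bounds are two. K\"ammerer, Kunis and Potts \cite{KKP} showed that exact discrete orthogonality on a hyperbolic cross of radius $M$ needs at least of order $M^2$ nodes. Byrenheid, K\"ammerer, Ullrich and Volkmer \cite{BKUV} proved the lower bound $cL^{-\alpha/2}$ for all algorithms on lattices. Both use products of a function of the first coordinate with a function of the second, and we take this idea from them. The fooling function of \cite{BKUV} has no analogue for general nodes, since some node sets allow the full rate. We use an identity for the discretized projection instead. Aliasing caused by using one sparse grid rule for all coefficients was analyzed in \cite{CM}. The methods of \cite{Kam,CDG} reach the full exponent with several lattices; they do not compute all coefficients with the same rule.

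Section~\ref{se:weights} introduces the weights and two basic lemmas. Section~\ref{se:error} contains the lower bounds and the constructions that match them. In Section~\ref{se:comp} we return to rank-1 lattices. Throughout, $d$ is fixed, and we do not track the dependence of constants on it. Nodes that depend on the data lead to a different problem, see, e.g., \cite{Ull}.

\section{Compression weights for a general expansion}\label{se:weights}

From now on $d\ge2$ and $\alpha>1$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\alpha$, unless stated otherwise. The symbol $\preceq$ hides in addition a power of $\log L$. Put $\omega_k(x)=\exp(2\pi i\,k\cdot x)$ and $\eta(k)=\prod_j\max(1,|k_j|)$. The \textbf{Korobov space} $\Ha$ and the \textbf{Wiener algebra} $\Aa$ have the norms
\[
\|g\|_{\Ha}^2=\sum_{k\in\Z^d}\eta(k)^{2\alpha}|\widehat g(k)|^2,\qquad
\|g\|_{\Aa}=\sum_{k\in\Z^d}\eta(k)^{\alpha}|\widehat g(k)|.
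\]
The product weights of \cite{GHW} give equivalent norms, so we omit them. For $M\ge1$ let $K_M=\{k\in\Z^d:\eta(k)\le M\}$ be the \textbf{hyperbolic cross}. We use the standard estimates
\begin{equation}\label{eq:cross}
|K_M|\lesssim M(\log 2M)^{d-1},\qquad
\sum_{k\notin K_M}\eta(k)^{-2\alpha}\asymp M^{1-2\alpha}(\log 2M)^{d-1},
\end{equation}
see \cite{DTU}, and the elementary inequality $\eta(h-k)\le2^d\eta(h)\eta(k)$.

We write $\lambda$ for the Lebesgue measure on $[0,1]^d$, and $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L_2(\lambda)$. The norm $\|\cdot\|_\infty$ is the supremum over all points. For a measure $\tau$ let $\widehat\tau(h)=\int\overline{\omega_h}\,d\tau$ and $P_K\tau=\sum_{h\in K}\widehat\tau(h)\omega_h$.

A \textbf{scheme} consists of
\begin{itemize}
\item finitely many bounded Borel functions $v_i:[0,1]^d\to\mathbb C$ that are orthonormal in $L_2(\lambda)$,
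\item and a cubature rule, viewed as a measure $\sigma=\sum_{\ell=1}^Lw_\ell\delta_{z_\ell}$ with real weights.
\end{itemize}
We call the scheme \textbf{positive} if all $w_\ell\ge0$. There is no restriction on the number of functions $v_i$, and they may depend on the rule. With $\Phi(x,z)=\sum_iv_i(x)\overline{v_i(z)}$, truncation and cubature give
\[
\frac1N\sum_{n}c_ng(x_n)\approx\int g(z)\,\frac1N\sum_nc_n\Phi(x_n,z)\,dz\approx\sum_\ell W_\ell\,g(z_\ell),
\qquad W_\ell:=\frac{w_\ell}N\sum_nc_n\Phi(x_n,z_\ell).
\]
The methods of \cite{DF,GHW} are positive schemes with $w_\ell=1/L$. Note that the compression weights $W_\ell$ of a positive scheme may be negative. Put $\ip fg_\sigma=\int f\overline g\,d\sigma$ and
\[
Qg=\sum_i\ip g{v_i}_\sigma\, v_i,\qquad Rg=g-Qg .
\]
Then $\sum_\ell W_\ell g(z_\ell)=N^{-1}\sum_nc_nQg(x_n)$, and we denote the scheme by $Q$.

For $F\in\{\Ha,\Aa\}$, let $\err(Q,F)$ be the supremum of the compression error $|N^{-1}\sum_nc_nRg(x_n)|$ over $\|g\|_F\le1$ and all data with $N^{-1}\sum_n|c_n|\le1$. Taking all $x_n$ equal shows that $\err(Q,F)=\sup_{\|g\|_F\le1}\|Rg\|_\infty$, for every $N$. Expanding $g$ into its Fourier series yields
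\begin{equation}\label{eq:err}
\err(Q,\Ha)^2=\sup_x\sum_{k}\frac{|R\omega_k(x)|^2}{\eta(k)^{2\alpha}},\qquad
\err(Q,\Aa)=\sup_k\frac{\|R\omega_k\|_\infty}{\eta(k)^\alpha}.
\end{equation}
We define $E_L(F)$ as the infimum of $\err(Q,F)$ over all positive schemes with at most $L$ nodes.

If the $v_i$ are the $\omega_h$ with $h$ in a finite set $K$, we speak of the \textbf{Fourier scheme} with frequency set $K$. In terms of $\Delta(h):=\widehat\sigma(h)-\delta_{h,0}$ it satisfies
\begin{equation}\label{eq:fourier}
R\omega_k=\mathbf 1_{k\notin K}\,\omega_k-\sum_{h\in K}\Delta(h-k)\,\omega_h
=\mathbf 1_{k\notin K}\,\omega_k-P_K\bigl(\omega_k(\sigma-\lambda)\bigr).
\end{equation}

\begin{remark}
Suppose that $\Phi$ is real, as it is in all our constructions. Then real functions $g$ suffice in the definition of $\err(Q,F)$. The loss $e(f)$ and its compressed version differ by $N^{-1}\sum_n(R(f^2)-2y_nRf)(x_n)$. Consider the supremum of the modulus of this difference over real $f$ with $\|f\|_F\le1$ and data with $|y_n|\le1$. It is at least $2\err(Q,F)$, as one sees by comparing $f$ with $-f$. It is $\lesssim\err(Q,F)$, because multiplication is bounded on $F$. Hence the orders found below also hold for the loss.
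\end{remark}

The first lemma shows that an accurate scheme must integrate products accurately.

\begin{lemma}\label{le:identity}
Let $D(f,g)=\ip fg_\sigma-\ip fg$. For every scheme and all bounded Borel functions $f,g$,
\begin{equation}\label{eq:identity}
D(f,g)=\ip f{Rg}_\sigma-\ip f{Rg}-\ip{Rf}g+\ip{Rf}{Rg}.
\end{equation}
If the scheme is positive, then $\|g\|_\sigma\le\|Qg\|+\|Rg\|_\sigma$, where $\|\cdot\|_\sigma$ is the norm of $L_2(\sigma)$.
\end{lemma}
\begin{proof}
Both $\ip{Qf}{Qg}$ and $\ip f{Qg}_\sigma$ equal $\sum_i\ip f{v_i}_\sigma\overline{\ip g{v_i}_\sigma}$. Hence $\ip fg_\sigma=\ip f{Rg}_\sigma+\ip{f-Rf}{g-Rg}$, which is \eqref{eq:identity}. For $f=g$ and $\sigma\ge0$ we get $\|g\|_\sigma^2\le\|g\|_\sigma\|Rg\|_\sigma+\|Qg\|^2$. This implies the second claim.
\end{proof}

The second lemma is a quantitative form of the rank argument in \cite{KKP} and \cite[Lemma~3.1]{BKUV}.

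\begin{lemma}\label{le:rank}
Let $I\subset\Z^r$ be finite and nonempty, let $m\in\R$, and let $\tau$ be a signed measure supported on at most $|I|/2$ points of $[0,1]^r$. Then
\[
\sum_{h\in I-I}|\widehat\tau(h)-m\delta_{h,0}|^2\ge m^2/2 .
\]
\end{lemma}
\begin{proof}
The matrix $G=(\widehat\tau(k-k'))_{k,k'\in I}$ has rank at most $|I|/2$. On its kernel, $G-m\,\mathrm{Id}$ acts as multiplication by $-m$. So the squared Frobenius norm of $G-m\,\mathrm{Id}$ is at least $m^2|I|/2$. Each $h$ occurs at most $|I|$ times as a difference $k-k'$.
\end{proof}

\section{Error analysis}\label{se:error}

\subsection{Lower bounds for arbitrary expansions}

Fix $\varphi\in C^\infty(\R)$ with support in $(0,1)$, $0\le\varphi\le1$ and $\int\varphi=1/2$. Let $U\in\N$, and let $f$ be a linear combination of the functions $\varphi(Ux_j-a)$, $0\le a<U$, of one coordinate $x_j$. Then, for every $t\ge0$,
\begin{equation}\label{eq:bernstein}
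\|f\|_{H_t}\le C_tU^t\|f\| .
\end{equation}
For integer $t$ this follows by differentiation, because the supports are disjoint. H\"older's inequality gives the remaining cases.

We begin with a bound that has no logarithmic factor but needs few assumptions.

\begin{theorem}\label{th:robust}
Let $\rho$ be a probability measure on $[0,1]^d$ with $\rho\ge c_0\lambda$, $c_0>0$. Let $Q$ be a scheme with $L$ nodes whose functions $v_i$ are orthonormal in $L_2(\rho)$ in place of $L_2(\lambda)$, and put $\Lambda=\sum_\ell|w_\ell|$. Then
\[
\err(Q,\Ha)\gtrsim\frac{c_0}{1+\Lambda}\,L^{-\alpha/2},\qquad
\err(Q,\Aa)\gtrsim\frac{c_0}{1+\Lambda}\,L^{-\alpha/2-1/4}.
\]
Both bounds already hold for functions that depend on a single coordinate.
\end{theorem}
\begin{proof}
Identity \eqref{eq:identity} holds with the inner product of $L_2(\rho)$, by the same proof. Let $U=\lceil\sqrt{2L}\rceil$. For $0\le a,b<U$ put $f_a(x)=\varphi(Ux_1-a)$ and $g_b(x)=\varphi(Ux_2-b)$, and let
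\[
\beta=\sup_x\max\Bigl(\sum_a|Rf_a(x)|,\ \sum_b|Rg_b(x)|\Bigr).
\]
The $U^2$ products $f_ag_b$ have disjoint supports, so at least half of them vanish at all nodes. For each of these, $|D(f_a,g_b)|\ge c_0/(4U^2)$. Since $\sum_af_a\le1$ and $\sum_bg_b\le1$, identity \eqref{eq:identity} gives
\[
c_0/8\le\sum_{a,b}|D(f_a,g_b)|\le(\Lambda+2)\beta+\beta^2 .
\]
Hence $\beta\gtrsim c_0/(1+\Lambda)$. So there is a combination $g$ of the $f_a$, or of the $g_b$, with unimodular coefficients and $\|Rg\|_\infty\gtrsim c_0/(1+\Lambda)$. By \eqref{eq:bernstein}, $\|g\|_{\Ha}\lesssim U^\alpha$. Splitting the univariate Fourier series of $g$ at frequency $U$ and using the Cauchy--Schwarz inequality, we also get
\[
\|g\|_{\Aa}\lesssim U^{1/2}\|g\|_{\Ha}+U^{-1/2}\|g\|_{H_{\alpha+1}}\lesssim U^{\alpha+1/2}.\qedhere
\]
\end{proof}

To obtain the logarithm we sum over dyadic shapes, following Roth \cite{Roth}. The quadratic term in \eqref{eq:identity} then needs care: bounding it directly would halve the power of the logarithm.

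\begin{theorem}\label{th:lower}
Every positive scheme with at most $L$ nodes, $L\ge2$, satisfies
\[
\err(Q,\Ha)\gtrsim L^{-\alpha/2}(\log L)^{(d-2)/2}.
\]
\end{theorem}
\begin{proof}
We may assume that $L$ is large and that $\varepsilon:=\err(Q,\Ha)\le1/2$. Then $|Q1-1|\le1/2$ everywhere, so
$\frac12\sum_\ell w_\ell\le\operatorname{Re}\ip1{Q1}_\sigma=\|Q1\|^2\le\frac94$.
Thus $\sigma$ has mass less than $5$.

Let $U=2^n$ be the smallest power of two with $U^2\ge8L$. Call $a\in\{0,\dots,U-1\}$ \emph{good} if the strip $\{a<Ux_1<a+1\}$ has $\sigma$-measure at most $20/U$ and contains at most $U/2$ nodes. Each condition fails for at most $U/4$ strips, so at least $U/2$ indices are good. Let $f_a$ be $\varphi(Ux_1-a)$ normalized in $L_2(\lambda)$, and put $m=\int f_a\,d\lambda\asymp U^{-1/2}$. Let $V_1$ be the span of the $f_a$ with good $a$. Then
\begin{equation}\label{eq:good}
\int f_a\,d\sigma\lesssim m\quad(a\text{ good}),\qquad \|f\|_\sigma\lesssim\|f\|\quad(f\in V_1).
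\end{equation}

There are $S=\binom{n+d-2}{d-2}$ vectors $s\in\N_0^{d-1}$ with $\sum_js_j=n$. Each defines a box $I_s=\prod_j\{0,\dots,2^{s_j}-1\}$ with $U$ elements. For $h\in\Z^{d-1}$ let $J(h)$ be the number of these $s$ with $h\in I_s-I_s$. For such an $s$, the numbers $s_j-\log_2\max(1,|h_j|)$ are nonnegative and sum to $\log_2(U/\eta(h))$. Therefore, if $J(h)>0$,
\[
J(h)\le\bigl(1+\log_2(U/\eta(h))\bigr)^{d-2}\lesssim U/\eta(h).
\]
Put $\Omega=\{(j,h)\in\Z\times\Z^{d-1}:0\le j<J(h)\}$. Then $\eta\lesssim U$ on $\Omega$, and $|\Omega|=\sum_s|I_s-I_s|\lesssim US$. Let $V_2$ be the span of the $\omega_k$, $k\in\Omega$. We estimate from both sides the Hilbert--Schmidt norm $X$ of $D$ on $V_1\times V_2$, given by
\[
X^2=\sum_{a\text{ good}}\ \sum_{k\in\Omega}|D(f_a,\omega_k)|^2 .
\]

\emph{Step 1: $X^2\gtrsim S$.} Fix a good $a$, and let $\tau$ be the projection of the measure $f_a\sigma$ onto the last $d-1$ coordinates. It has at most $U/2$ atoms, and $b(h):=D(f_a,\omega_{(0,h)})=\widehat\tau(h)-m\delta_{h,0}$. Applying Lemma~\ref{le:rank} to every $I_s$ and summing, we obtain
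\[
\sum_{(j,h)\in\Omega}|b(h)|^2=\sum_hJ(h)|b(h)|^2\ge m^2S/2 .
\]
On the strip, $|e^{-2\pi ijx_1}-e^{-2\pi ija/U}|\le2\pi j/U$. Since $j<S$ on $\Omega$, \eqref{eq:good} gives
\[
|D(f_a,\omega_{(j,h)})-e^{-2\pi ija/U}b(h)|\lesssim mS/U .
\]
These differences have $\ell_2(\Omega)$-norm $\lesssim m\sqrt S\cdot SU^{-1/2}$, and $SU^{-1/2}\to0$ as $L\to\infty$. For large $L$ we conclude that $\sum_{k\in\Omega}|D(f_a,\omega_k)|^2\ge m^2S/4$. Summing over the good $a$ proves the claim.

\emph{Step 2: $X\lesssim U^\alpha\varepsilon$.} By the singular value decomposition there are $L_2(\lambda)$-orthonormal systems $(u_i)$ in $V_1$ and $(g_i)$ in $V_2$ with $X^2=\sum_i|D(u_i,g_i)|^2$. On each of $V_1$ and $V_2$ we have $\|f\|_{\Ha}\lesssim U^\alpha\|f\|$. So for every $x$ the functional $f\mapsto Rf(x)$ has norm $\lesssim U^\alpha\varepsilon$ on each of them, and
\[
\sum_i|Ru_i(x)|^2+\sum_i|Rg_i(x)|^2\lesssim U^{2\alpha}\varepsilon^2 .
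\]
Put $t_i=\|Ru_i\|+\|Rg_i\|+\|Rg_i\|_\sigma$. Integration with respect to $\lambda+\sigma$ yields $\sum_it_i^2\lesssim U^{2\alpha}\varepsilon^2$. It remains to show that $|D(u_i,g_i)|\lesssim t_i$. If $t_i\le1$, this follows from \eqref{eq:identity} and \eqref{eq:good}. If $t_i>1$, the second part of Lemma~\ref{le:identity} gives $\|g_i\|_\sigma\le1+t_i$, and so
\[
|D(u_i,g_i)|\le\|u_i\|_\sigma\|g_i\|_\sigma+1\lesssim t_i .
\]

The two steps give $\varepsilon\gtrsim U^{-\alpha}\sqrt S$, which is the assertion.
\end{proof}

\subsection{Truncation to a thinned hyperbolic cross}\label{se:thin}

We now match Theorem~\ref{th:lower}. We start from a cross of radius of order $L$ and remove the frequencies that the rule confuses with smaller ones.

Let $T\ge2$, and let $\Gamma\subset\R^d$ be a lattice with $\eta(\gamma)\ge T$ for all $\gamma\in\Gamma\setminus\{0\}$. Distances are taken in the maximum norm. With $A=d(\alpha+2)+1$ we define, for $k\in\Z^d$,
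\[
\kappa(k)=\bigl(1+\dist(k,\Gamma\setminus\{0\})\bigr)^{-A},\qquad
\vartheta(k)=\sum_{h\in\Z^d:\ \eta(h)\le\eta(k)}\kappa(k-h)\sqrt{\eta(k)/\eta(h)} .
\]
Both functions are even.

\begin{lemma}\label{le:count}
We have $\Sigma:=\sum_{k\in\Z^d}\eta(k)^{-2\alpha}\vartheta(k)\lesssim T^{-\alpha}(\log T)^{d-2}$.
\end{lemma}
\begin{proof}
Consider a box $\prod_j[-b_j,b_j]$ with all $b_j\ge1$, and put $u=T^{-1}\prod_jb_j$. If $u<1$, the box contains no point of $\Gamma\setminus\{0\}$. Otherwise choose $1\le c_j\le b_j$ with $\prod_jc_j=T/2$. The box is covered by $O(u)$ boxes with side lengths $c_j$, and each of these contains at most one point of $\Gamma$. In both cases the box contains $\lesssim G(u):=u\min(1,u)^\alpha$ nonzero points of $\Gamma$.

For $s\in\N_0^d$ let $|s|=\sum_js_j$, and let $B_s$ be the set of $k\in\Z^d$ with $\lceil\log_2\max(1,|k_j|)\rceil=s_j$ for all $j$. On $B_s$ we have $2^{|s|-d}\le\eta\le2^{|s|}$. Given $s,s'$, let $s\vee s'$ and $s\wedge s'$ be their componentwise maximum and minimum, and put
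\[
n=|s\vee s'|,\qquad q=|s\wedge s'|,\qquad r=|s|-|s'| .
\]
Then $2|s|=n+q+r$. A vector $y$ has $\lesssim2^q$ representations $y=k-h$ with $k\in B_s$, $h\in B_{s'}$. Suppose that it has one, and that $2^i\le1+\dist(y,\Gamma\setminus\{0\})<2^{i+1}$. Then $y$ lies within $2^{i+1}$ of a nonzero $\gamma\in\Gamma$ with $|\gamma_j|\le2^{i+2}2^{\max(s_j,s'_j)}$ for all $j$. The number of such $y$ is
\[
\lesssim2^{id}\,G(2^{(i+2)d}2^n/T)\lesssim2^{i(A-1)}G(2^n/T),
\]
and $\kappa(y)\le2^{-iA}$ for each of them. Summing over $i\ge0$ gives $\sum_{k\in B_s}\sum_{h\in B_{s'}}\kappa(k-h)\lesssim2^qG(2^n/T)$.

Only pairs $(s,s')$ with $r\ge-d$ contribute to $\Sigma$, and each contributes
\[
\lesssim2^{-\alpha(n+q+r)}\,2^{r/2}\,2^q\,G(2^n/T)=2^{-(\alpha-1)q}\,2^{-(\alpha-1/2)r}\,2^{-\alpha n}G(2^n/T).
\]
We count the pairs with given $n,q,r$. There are at most $(q+1)^{d-1}$ choices of $s\wedge s'$. The vectors $s-s\wedge s'$ and $s'-s\wedge s'$ have disjoint supports and prescribed sums. If both are nonzero, this leaves $\lesssim(n+1)^{d-2}$ choices. If one is zero, the other has sum $|r|\le n$, which leaves $\lesssim(|r|+1)(n+1)^{d-2}$ choices. As $\alpha>1$, the sums over $q$ and $r$ converge. Hence
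\[
\Sigma\lesssim\sum_{n\ge0}(n+1)^{d-2}\,2^{-\alpha n}G(2^n/T).
\]
The factor $2^{-\alpha n}G(2^n/T)$ equals $T^{-\alpha}\min\bigl(2^n/T,(2^n/T)^{1-\alpha}\bigr)$, and the result follows.
\end{proof}

\begin{theorem}\label{th:upper}
For every $L\ge2$ there is a positive Fourier scheme with at most $L$ nodes and
\[
\err(Q,\Ha)\lesssim L^{-\alpha/2}(\log L)^{(d-2)/2}.
\]
\end{theorem}
\begin{proof}
We may assume that $L$ is large. We use Frolov's rule \cite{Fro}, periodized as in \cite{NUU}. Let $\Gamma_0\subset\R^d$ be the canonical embedding of the ring of integers of a totally real number field of degree $d$. Then $|\prod_j\gamma_j|\ge1$ on $\Gamma_0\setminus\{0\}$, so $\Gamma=T^{1/d}\Gamma_0$ satisfies the assumption above. Fix $\psi\in C_c^\infty(\R^d)$ with $\psi\ge0$ and $\sum_{k\in\Z^d}\psi(\cdot+k)=1$. With the dual lattice $\Gamma^*$, put
\[
\sigma=\frac1{\det\Gamma}\sum_{z\in\Gamma^*}\psi(z)\,\delta_{z\bmod1},\qquad
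K=\{k\in K_T:\vartheta(k)\le1\}.
\]
The rule has $O(T)$ nodes, and we choose $T\asymp L$ such that there are at most $L$. Poisson summation gives $\widehat\sigma(h)=\sum_{\gamma\in\Gamma}\widehat\psi(h+\gamma)$, where the term $\gamma=0$ equals $\delta_{h,0}$. Since $\widehat\psi$ decays faster than any power and $\Gamma$ is $1$-separated,
\begin{equation}\label{eq:alias}
|\Delta(h)|\lesssim\kappa(h)^{2\alpha+3/2}.
\end{equation}

We claim that for all $k\in\Z^d$
\begin{equation}\label{eq:two}
\sum_{h\in K}\kappa(h-k)^2\lesssim1
\qquad\text{and}\qquad
\frac{\kappa(h-k)^{4\alpha}}{\eta(k)^{2\alpha}}\le\frac1{\max(\eta(h),\eta(k))^{2\alpha}}\quad(h\in K).
\end{equation}
The second bound is trivial if $\eta(k)\ge\eta(h)$. Otherwise $\vartheta(h)\le1$ gives $\kappa(h-k)\le\sqrt{\eta(k)/\eta(h)}$, as required.

For the first bound let $t\ge1$ and $Y=\{h\in K:\kappa(h-k)\ge t^{-A}\}$. If $Y\ne\emptyset$, take $h^*\in Y$ with maximal $\eta$. For every $h\in Y$, the vector $h^*-h$ lies within $2t-2$ of a point of $\Gamma$. This point can be zero for at most $(4t)^d$ elements $h$. For the others $\kappa(h^*-h)\ge(2t)^{-A}$, and there are at most $(2t)^A$ of them because $\vartheta(h^*)\le1$. Thus $|Y|\lesssim t^A$. Summation over dyadic $t$ proves the claim.

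By \eqref{eq:alias}, \eqref{eq:two} and the Cauchy--Schwarz inequality,
\[
\sum_k\frac1{\eta(k)^{2\alpha}}\Bigl(\sum_{h\in K}|\Delta(h-k)|\Bigr)^2
\lesssim\sum_k\sum_{h\in K}\frac{\kappa(h-k)^{4\alpha+1}}{\eta(k)^{2\alpha}}
\le\sum_{h,k}\frac{\kappa(h-k)}{\max(\eta(h),\eta(k))^{2\alpha}}\le2\Sigma .
\]
Moreover, $\sum_{k\notin K}\eta(k)^{-2\alpha}\le\Sigma+\sum_{k\notin K_T}\eta(k)^{-2\alpha}\lesssim\Sigma+T^{-\alpha}$ by \eqref{eq:cross}, since $\alpha>1$. Now \eqref{eq:err}, \eqref{eq:fourier} and Lemma~\ref{le:count} complete the proof.
\end{proof}

Theorems~\ref{th:lower} and \ref{th:upper} together give \eqref{eq:main}.

\begin{corollary}
For $d\ge2$, $\alpha>1$ and $L\ge2$ we have $E_L(\Ha)\asymp L^{-\alpha/2}(\log L)^{(d-2)/2}$.
\end{corollary}

\subsection{A cubature rule with evenly spread aliasing}

In the Wiener algebra only the worst frequency matters. We therefore need a rule that is almost exact on a large cross and behaves like a Monte Carlo rule outside of it. For the rest of this section, let
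\[
B=\alpha+3,\qquad T=L/(\log L)^{d+2},
\]
and let $\mathcal T$ be the span of the $\omega_k$, $k\in K_T$. The next lemma is proved in the Appendix.

\begin{lemma}\label{le:random}
Let $L$ be large. There are $L'\le L$ independent uniform points $z_\ell$ and a linear map $p\mapsto\sigma_p$ from $\mathcal T$ to the complex measures on these points with the following properties. The map is determined by the points and commutes with complex conjugation. For each fixed $p\in\mathcal T$ with $\|p\|_\infty\le1$, with probability at least $1-L^{-B}$,
\begin{enumerate}
\item[(a)] $|L'\sigma_p(\{z_\ell\})-p(z_\ell)|\le1/3$ for all $\ell$,
\item[(b)] $|\widehat{\sigma_p}(h)-\widehat p(h)|\le L^{-B}$ for all $h\in K_T$,
\item[(c)] $\|P_{K_M}(\omega_k(\sigma_p-p\lambda))\|_\infty\preceq\sqrt{M/L}$ for all $1\le M\le T$ and $k\in K_{L^B}$,
\item[(d)] $|\widehat{\sigma_p}(h)-\widehat p(h)|\preceq L^{-1/2}$ for all $h\in K_{L^B}$.
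\end{enumerate}
\end{lemma}

For $p=1$, property (a) shows that $\sigma_1$ is a rule with positive weights and mass at most $4/3$.

\subsection{Truncation to a hyperbolic cross}

Here we keep the truncation of \cite{GHW} and vary only the rule. The weighted and step hyperbolic crosses of that paper lie between two crosses of comparable radii, so the lower bounds cover them.

\begin{theorem}\label{th:cross}
Put $r_H=\frac{\alpha(2\alpha-1)}{4\alpha-1}$ and $r_{\mathcal A}=\frac{\alpha(2\alpha+1)}{4\alpha+1}$. Let $Q$ be a Fourier scheme with frequency set $K$, with $L$ nodes and with arbitrary real weights.
\begin{enumerate}
\item[(i)] If $K_M\subseteq K\subseteq K_{CM}$ for some $M\in\N$, then $\err(Q,\Ha)\gtrsim L^{-r_H}$, with a constant that also depends on $C$.
\item[(ii)] For every $K$ we have $\err(Q,\Aa)\gtrsim L^{-r_{\mathcal A}}$.
\end{enumerate}
Conversely, for large $L$ there is a positive Fourier scheme on a hyperbolic cross with at most $L$ nodes and $\err(Q,\Aa)\preceq L^{-r_{\mathcal A}}$.
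\end{theorem}

The exponent in (i) is sharp too. By \cite{KWW}, for every $\varepsilon>0$ and prime $L$ there are a rank-1 lattice rule and a hyperbolic cross with $\err(Q,\Ha)\le C_\varepsilon L^{-r_H+\varepsilon}$; see also \cite[Table~1]{KMN}, where the smoothness parameter is our $2\alpha$. The number $r_{\mathcal A}$ also occurs for a different problem, randomized $L_2$-approximation in $\Ha$ \cite{CGK}.

\begin{proof}
Suppose that $K_M\subseteq K$ with $M\in\N$, and let $U=\lceil2L/M\rceil$. For $|b|<M$, the Fourier coefficient of $R\omega_{(-a,0,\dots,0)}$ at $(0,b,0,\dots,0)$ is $-\Delta(a,b,0,\dots,0)$. Lemma~\ref{le:rank} with $m=1$ and $I=\{0,\dots,U-1\}\times\{0,\dots,M-1\}\times\{0\}^{d-2}$ therefore gives
\[
\sum_{|a|<U}\|R\omega_{(a,0,\dots,0)}\|^2\ge1/2 .
\]
Also $\|R\omega_k\|\ge1$ for $k\notin K$. In case (i), we integrate the sum in \eqref{eq:err} over $x$ and use \eqref{eq:cross} to get
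\[
\err(Q,\Ha)\gtrsim M^{1/2-\alpha}+\min(1,M/L)^\alpha\gtrsim L^{-r_H}.
\]
In case (ii) let $M+1=\min_{k\notin K}\eta(k)$. If $M=0$, the error is at least $1$. Otherwise
\[
\err(Q,\Aa)\gtrsim M^{-\alpha}+\min(1,M/L)^{\alpha+1/2}\gtrsim L^{-r_{\mathcal A}}.
\]

For the converse take $K=K_M$ with $M=L^{(2\alpha+1)/(4\alpha+1)}$, and a realization $\sigma=\sigma_1$ that satisfies (a)--(d). Consider the uniform norm of the second term in \eqref{eq:fourier}. If $\eta(k)\le2^{-d}T/M$, it is at most $L^{1-B}$ by (b). If $2^{-d}T/M<\eta(k)\le L^B$, it is $\preceq\sqrt{M/L}$ by (c). For all other $k$ it is at most $3L$. Hence
\[
\err(Q,\Aa)\preceq M^{-\alpha}+(M/L)^{\alpha+1/2}+L^{1-B}\lesssim L^{-r_{\mathcal A}}.\qedhere
\]
\end{proof}

\subsection{Truncation of a modified Fourier series}

Since $r_{\mathcal A}<\frac\alpha2+\frac14$, no Fourier scheme matches Theorem~\ref{th:robust} in the Wiener algebra. We match it by changing the characters at the nodes, so that large frequencies no longer alias with small ones.

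\begin{theorem}\label{th:wiener}
For $d\ge2$, $\alpha>1$ and $L\ge2$ we have $L^{-\alpha/2-1/4}\lesssim E_L(\Aa)\preceq L^{-\alpha/2-1/4}$.
\end{theorem}
\begin{proof}
A positive scheme with error at most $1/2$ has $\Lambda<5$, as in the proof of Theorem~\ref{th:lower}. So Theorem~\ref{th:robust} gives the lower bound.

For the upper bound it suffices to use at most $2L$ nodes, with $L$ large. Take two independent copies $p\mapsto\sigma^1_p$ and $p\mapsto\sigma^2_p$ of the construction in Lemma~\ref{le:random}, and put
\[
\sigma=\tfrac12(\sigma^1_1+\sigma^2_1),\qquad U=\sqrt{2^{-d}T},\qquad M=L^{1/2+1/(4\alpha)} .
\]
Since $\alpha>1$, we have $U\le M$ and $M^2/U\le T$. For $h\in K_M$ and $i=1,2$, let $p^i_h=0$ if $\eta(h)\le U$, and otherwise
\[
p_h^i=P_{K_{\eta(h)^2/U}}\bigl(\omega_h(\sigma_1^i-\lambda)\bigr)\in\mathcal T .
\]
The polynomial $p^1_h$ is independent of the second copy, and $p_h^2$ is independent of the first. By conditioning and a union bound, there is a realization for which (a)--(d) hold for $\sigma_1^1$, $\sigma_1^2$ and, after scaling, for all $\sigma^2_{p^1_h}$ and $\sigma^1_{p_h^2}$. Fix such a realization with distinct nodes. Define functions $q_h$, vanishing off the nodes, and $v_h$ by
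\[
q_h\,\sigma=\tfrac12\bigl(\sigma^2_{p^1_h}+\sigma^1_{p^2_h}\bigr),\qquad v_h=\omega_h-q_h\qquad(h\in K_M).
\]
The $v_h$ equal the characters almost everywhere, so they are orthonormal. By (a) and (c),
\begin{equation}\label{eq:q}
\|q_h\|_\infty\le2\max_i\|p_h^i\|_\infty\preceq\eta(h)L^{-3/4}.
\end{equation}
In particular $\|p_h^i\|_\infty\le1$ and $\|v_h\|_\infty\le2$ for large $L$. The resulting scheme satisfies
\[
Q\omega_k=\sum_{h\in K_M}m_{h,k}v_h,\qquad m_{h,k}=\delta_{h,k}+\Delta(h-k)-\overline{\widehat{q_h\sigma}(k)} .
\]
Let $G_k=\{h\in K_M:\eta(h)\le U\text{ or }\eta(h)^2<U\eta(k)\}$. The $k$-th Fourier coefficient of $\frac12(p_h^1+p_h^2)$ is zero for $h\in G_k$, and it is $\Delta(k-h)=\overline{\Delta(h-k)}$ for $h\in K_M\setminus G_k$. So (b) gives
\begin{equation}\label{eq:m}
m_{h,k}=\delta_{h,k}+\mathbf 1_{h\in G_k}\Delta(h-k)+O(L^{-B})\qquad(k\in K_T).
\end{equation}
We show that $\eta(k)^{-\alpha}\|R\omega_k\|_\infty\preceq L^{-\alpha/2-1/4}$ for all $k$.

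\emph{Case 1: $\eta(k)\le U$.} Here $v_k=\omega_k$, $G_k=K_U$, and $h-k\in K_T$ for $h\in G_k$. By (b) and \eqref{eq:m}, $\|R\omega_k\|_\infty\lesssim L^{1-B}$.

\emph{Case 2: $U<\eta(k)\le T$.} Now $G_k$ is a hyperbolic cross of radius at most $\sqrt{U\eta(k)}$, and
\[
R\omega_k=(\omega_k-\mathbf 1_{k\in K_M}v_k)-\sum_{h\in G_k}\Delta(h-k)\omega_h+\sum_{h\in G_k}\Delta(h-k)q_h+O(L^{1-B}).
\]
The first term has modulus $1$ if $\eta(k)>M$, and is $\preceq\eta(k)L^{-3/4}$ otherwise. By (c), the second is $\preceq(U\eta(k))^{1/4}L^{-1/2}\preceq\eta(k)L^{-3/4}$. By (d) and \eqref{eq:q}, the third is $\preceq U\eta(k)L^{-5/4}\le\eta(k)L^{-3/4}$. Thus
\[
\eta(k)^{-\alpha}\|R\omega_k\|_\infty\preceq M^{-\alpha}+U^{1-\alpha}L^{-3/4}\preceq L^{-\alpha/2-1/4}.
\]

\emph{Case 3: $T<\eta(k)\le L^{B-1}$.} The $k$-th coefficients of the $p_h^i$ vanish, so (d) gives $|m_{h,k}|\preceq L^{-1/2}$. Hence $\|R\omega_k\|_\infty\preceq ML^{-1/2}\le L^{1/4}$. This suffices, because $L^{1/4-\alpha}\le L^{-\alpha/2-1/4}$.

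\emph{Case 4: $\eta(k)>L^{B-1}$.} The trivial bound $\|R\omega_k\|_\infty\lesssim L$ suffices.
\end{proof}

\begin{remark}
The discontinuity of the $v_h$ is inessential. Extend the values $q_h(z_\ell)$ by smooth bumps with disjoint supports, keeping $\|q_h\|_\infty$ unchanged. All estimates above remain valid. As the supports shrink, the Gram matrix of the $v_h$ tends to the identity, so orthonormalizing them changes the error arbitrarily little.
\end{remark}

\section{Comparison to data compression with rank-1 lattices}\label{se:comp}

Let $\mathcal Z$ be a rank-1 lattice with $L$ points and generating vector $\mathfrak g$. Put $\Gamma=\{h\in\Z^d:h\cdot\mathfrak g\equiv0\bmod L\}$, and let $T=\min_{h\in\Gamma\setminus\{0\}}\eta(h)$ be the Zaremba index. Let $K^*$ be the set of those $k$ that are the unique minimizer of $\eta$ on $k+\Gamma$. Choosing a smallest frequency from each coset is a familiar device, see, e.g., \cite{LH}. Let $Q^*$ be the Fourier scheme given by $K^*$ and the lattice rule. We compare it with $\err^{\rm opt}(\mathcal Z)$, the smallest worst-case error in $\Ha$ when the weights $W_\ell$ on $\mathcal Z$ may depend on the data in any way.

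\begin{corollary}\label{co:lattice}
For every rank-1 lattice with $L\ge2$ points,
\[
L^{-\alpha/2}(\log L)^{(d-2)/2}\lesssim\err(Q^*,\Ha)\le\sqrt8\,\err^{\rm opt}(\mathcal Z).
\]
If $T\ge2$, then also $\err(Q^*,\Ha)\lesssim T^{-\alpha/2}(\log T)^{(d-2)/2}$.
\end{corollary}
\begin{proof}
The first inequality is Theorem~\ref{th:lower}. Put $\mu_k=\eta(k)^{-2\alpha}$. We have $R\omega_k=0$ for $k\in K^*$ and $|R\omega_k|\le2$ otherwise. So $\err(Q^*,\Ha)^2\le4\sum_{k\notin K^*}\mu_k$. Since $\vartheta(k)\ge1$ for $k\notin K^*$, Lemma~\ref{le:count} gives the last claim.

For any weights, $\sum_\ell W_\ell\omega_k(z_\ell)$ depends only on the coset $C=k+\Gamma$. Let $m_C=\sum_{k\in C}\mu_k$. If all data points equal $x$ and $c_n=1$, the squared error is at least
\[
\sum_C\min_{\beta\in\mathbb C}\sum_{k\in C}\mu_k|\omega_k(x)-\beta|^2
=\sum_C\Bigl(m_C-\frac1{m_C}\Bigl|\sum_{k\in C}\mu_k\omega_k(x)\Bigr|^2\Bigr).
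\]
The mean of this over $x$ is at least $\sum_C(m_C-\max_{k\in C}\mu_k)\ge\frac12\sum_{k\notin K^*}\mu_k$.
\end{proof}

For $d\ge3$ and the uniform norm, this adds a logarithmic factor to the lower bound of \cite{BKUV}. The integration error of a lattice rule in $\Ha$ is at least $T^{-\alpha}$, so the component-by-component lattices used in \cite{GHW} satisfy $T\ge c_\varepsilon L^{1-\varepsilon}$. Replacing the hyperbolic cross by $K^*$ in \cite[Algorithm~1]{GHW} therefore gives the error $O(L^{-\alpha/2+\varepsilon})$. As $|K^*|\le L$, that algorithm computes the weights with $O(dNL+L\log L)$ operations once $K^*$ is known.

The table collects the polynomial exponents for $d\ge2$ and $\alpha>1$. The two middle rows are optimal within their classes.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
 & Korobov space & Wiener algebra\\
\hline
bounds of \cite{GHW} & $\frac\alpha2-\frac12+\frac1{8\alpha}$ & $\frac\alpha2-\frac14$\\
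hyperbolic cross, best rule & $\frac{\alpha(2\alpha-1)}{4\alpha-1}$ & $\frac{\alpha(2\alpha+1)}{4\alpha+1}$\\
best expansion, best positive rule & $\frac\alpha2$ & $\frac\alpha2+\frac14$\\
sparse grid interpolation \cite{Tem,KLT} & $\alpha-\frac12$ & $\alpha$\\
\hline
\end{tabular}
\end{center}

In the Korobov space, Fourier series and rank-1 lattices thus give the best exponent of any positive scheme, and only the frequency set of \cite{GHW} has to be changed. In the Wiener algebra they do not. By \cite[Lemma~3.1]{BKUV}, two distinct characters with $\eta\le\sqrt L$ agree on the lattice. This limits all weights on a lattice to the exponent $\frac\alpha2$, which is smaller than $r_{\mathcal A}$.

We leave open the power of the logarithm in $E_L(\Aa)$, and whether rank-1 lattices attain the exact order \eqref{eq:main} for $d\ge3$.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{le:random}}
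We correct the defect repeatedly with fresh samples, as in the golfing scheme of Gross \cite{Gro} and the multilevel method of Krieg \cite{Kri}. Let $J=\lceil B\log L\rceil$, $n=\lfloor L/J\rfloor$ and $L'=Jn$. Split the points into $J$ batches of size $n$, with empirical probability measures $\lambda_j$ indexed modulo $J$. By \eqref{eq:cross}, $|K_T|(\log L)/n\to0$.

Fix a bounded Borel function $f$ and a set $K\subseteq K_T$. For every $B'>0$, with probability at least $1-L^{-B'}$,
\begin{equation}\label{eq:conc}
\|P_K(f(\lambda_j-\lambda))\|_\infty\le C_{B',d}\,\|f\|_\infty\sqrt{|K|(\log L)/n}.
\end{equation}
Indeed, the value at $x$ is a centered average of $n$ independent copies of $f(z)\sum_{h\in K}\omega_h(x-z)$. This variable has modulus at most $\|f\|_\infty|K|$ and second moment at most $\|f\|_\infty^2|K|$. We apply Bernstein's tail inequality at the $O(T^d)$ points of a grid of mesh $c_d/T$. On this grid, every trigonometric polynomial of degree at most $T$ in each variable attains half of its uniform norm.

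For each starting index $i$ modulo $J$, put $p_0=p$ and, for $j=1,\dots,J$,
\[
\xi_j=p_{j-1}(\lambda_{i+j}-\lambda),\qquad p_j=-P_{K_T}\xi_j .
\]
Define $\tau_i=\sum_{j=1}^Jp_{j-1}\lambda_{i+j}$ and $\sigma_p=J^{-1}\sum_i\tau_i$. This map is linear and commutes with conjugation.

The polynomial $p_{j-1}$ is independent of batch $i+j$. So we can apply \eqref{eq:conc} conditionally, to all functions $f=\omega_kp_{j-1}$ with $k\in K_{L^B}$, and to all sets $K_M$ and $K_M\cap(k+K_T)$ with $1\le M\le T$. Over all $i$ and $j$, these are polynomially many events in $L$. For $B'$ large, they hold simultaneously with probability at least $1-L^{-B}$. Assume that they do, and that the points are distinct. The choice $k=0$, $M=T$ gives $\|p_j\|_\infty\le4^{-j}$ for large $L$.

As $i$ varies, a given batch takes each position $j$ exactly once. The position $j=1$ contributes $p(z_\ell)$ to $L'\sigma_p(\{z_\ell\})$, and the others contribute at most $\sum_{j\ge1}4^{-j}=1/3$ in modulus. This is (a). Since $P_{K_T}(p_{j-1}\lambda_{i+j})=p_{j-1}-p_j$, we have $P_{K_T}\tau_i=p-p_J$, and (b) follows from $4^{-J}\le L^{-B}$. Finally,
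\[
\tau_i-p\lambda=\sum_{j=1}^J\xi_j+\sum_{j=1}^{J-1}p_j\lambda,\qquad
P_{K_M}(\omega_kp_j\lambda)=-P_{K_M\cap(k+K_T)}(\omega_k\xi_j).
\]
So \eqref{eq:conc} and \eqref{eq:cross} give (c). Taking $M=1$ and $k=-h$ in (c) and integrating gives (d). \qed

\begin{thebibliography}{99}
\small
\bibitem{BKUV} G. Byrenheid, L. K\"ammerer, T. Ullrich, T. Volkmer, Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness, Numer. Math. 136 (2017), 993--1034; arXiv:1510.08336.
\bibitem{CDG} M. Cai, J. Dick, T. Goda, A lattice algorithm with multiple shifts for function approximation in Korobov spaces, arXiv:2511.09071.
\bibitem{CGK} M. Cai, T. Goda, Y. Kazashi, $L_2$-approximation using randomized lattice algorithms, preprint, 2024.
\bibitem{CM} P. R. Conrad, Y. M. Marzouk, Adaptive Smolyak pseudospectral approximations, SIAM J. Sci. Comput. 35 (2013), A2643--A2670.
\bibitem{DF} J. Dick, M. Feischl, A quasi-Monte Carlo data compression algorithm for machine learning, J. Complexity 67 (2021), 101587.
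\bibitem{DTU} D. D\~ung, V. Temlyakov, T. Ullrich, Hyperbolic Cross Approximation, Birkh\"auser, 2018.
\bibitem{Fro} K. K. Frolov, Upper error bounds for quadrature formulas on function classes, Dokl. Akad. Nauk SSSR 231 (1976), 818--821.
\bibitem{GHW} M. Gnewuch, K. Harsha, M. Wnuk, Data compression using rank-1 lattices for parameter estimation in machine learning, arXiv:2409.13453.
\bibitem{Gro} D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inform. Theory 57 (2011), 1548--1566.
\bibitem{Kam} L. K\"ammerer, Multiple lattice rules for multivariate $L_\infty$ approximation in the worst-case setting, arXiv:1909.02290.
\bibitem{KKP} L. K\"ammerer, S. Kunis, D. Potts, Interpolation lattices for hyperbolic cross trigonometric polynomials, J. Complexity 28 (2012), 76--92.
\bibitem{KPV} L. K\"ammerer, D. Potts, T. Volkmer, Approximation of multivariate periodic functions by trigonometric polynomials based on rank-1 lattice sampling, J. Complexity 31 (2015), 543--576.
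\bibitem{KLT} Yu. Kolomoitsev, T. Lomako, S. Tikhonov, Sparse grid approximation in weighted Wiener spaces, J. Fourier Anal. Appl. 29 (2023).
\bibitem{Kri} D. Krieg, Optimal Monte Carlo methods for $L^2$-approximation, Constr. Approx. 49 (2019), 385--403.
\bibitem{KMN} F. Y. Kuo, W. Mo, D. Nuyens, Constructing embedded lattice-based algorithms for multivariate function approximation with a composite number of points, arXiv:2209.01002.
\bibitem{KWW} F. Y. Kuo, G. W. Wasilkowski, H. Wo\'zniakowski, Lattice algorithms for multivariate $L_\infty$ approximation in the worst-case setting, Constr. Approx. 30 (2009), 475--493.
\bibitem{LH} D. Li, F. J. Hickernell, Trigonometric spectral collocation methods on lattices, Contemp. Math. 330 (2003), 121--132.
\bibitem{NUU} V. K. Nguyen, M. Ullrich, T. Ullrich, Change of variable in spaces of mixed smoothness and numerical integration of multivariate functions on the unit cube, Constr. Approx. 46 (2017), 69--108.
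\bibitem{Roth} K. F. Roth, On irregularities of distribution, Mathematika 1 (1954), 73--79.
\bibitem{Slo} I. H. Sloan, Polynomial interpolation and hyperinterpolation over general regions, J. Approx. Theory 83 (1995), 238--254.
\bibitem{Tem} V. N. Temlyakov, On approximate recovery of functions with bounded mixed derivative, J. Complexity 9 (1993), 41--59.
\bibitem{Ull} M. Ullrich, Discrepancy and numerical integration for the worst measure, arXiv:2611.37951.
\end{thebibliography}

\end{document}
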